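\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ULO}{\textsc{Unique Local Optimisation}}

\title{Weak Predictions of a Unique Optimum Give Exact Polynomial-Time Algorithms for Local Problems on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belova, Dementiev and Sagunov showed that predictions slightly better than coin flips lower the base of exact exponential algorithms. We show that such predictions can remove the exponential altogether. We minimise a sum of local costs over $n$ Boolean variables, assuming that the minimiser is \emph{unique} and that its bits are predicted \emph{independently}, each correctly with probability at least $\frac12+\eps$. If the interaction graph excludes a fixed minor, we find the exact minimiser with high probability in polynomial time, with exponent $\Oh(1/\eps^2)$. This covers $\NP$-hard problems such as weighted \textsc{Vertex Cover} on planar graphs. On graphs of polynomial growth, such as three-dimensional lattices, $n^{1+o(1)}$ operations suffice for every fixed $\eps>0$. On every subgraph-closed class with strongly sublinear separators we obtain time $2^{\mathrm{poly}(\log n,1/\eps)}$, and under a non-uniform Satisfiability Hypothesis no other subgraph-closed class admits this bound. We also prove hardness when ties are allowed and when the errors are only pairwise independent.
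\end{abstract}

\section{Introduction}

Problems such as \textsc{Vertex Cover} and the computation of spin glass ground states remain $\NP$-hard on very restricted inputs: the former on planar graphs~\citep{GJS}, the latter on the three-dimensional grid~\citep{Barahona}. Small separators give exact algorithms with running times $2^{\Oh(\sqrt n)}$ and $2^{\Oh(n^{2/3})}$ on these inputs. Suppose that we are also given one bit of advice per variable, and that this bit is right only $51\%$ of the time. Can the exact optimum then be found in \emph{polynomial} time?

\paragraph{Learning-augmented algorithms.}
The study of algorithms with predictions began with online problems~\citep{LV}. For $\NP$-hard problems, noisy predictions of the optimum have mostly been used to improve approximation ratios~\citep{CDGLP,GMM,Aamand}. \citet{BDS} asked what they can do for exact algorithms. They showed that accuracy $\frac12+\eps$ reduces the base of exhaustive search, and that of monotone local search, by $\Omega(\eps^2)$, and they described this as an information leverage effect.

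The baseline has since moved. The Exponential Time Hypothesis has been refuted~\citep{OpenAI,Anthropic,Gaspers}, and problems such as $d$-\textsc{Hitting Set} now have subexponential algorithms that use no predictions~\citep{Kundu}. To be of use for these problems, predictions have to do more than lower a base.

\paragraph{The information-theoretic perspective.}
A prediction can be replaced by a uniformly random string at a cost of $\Oh(e^{4\eps^2n})$ repetitions (Lemma~\ref{lem:remove}). So if a problem needs time $2^{\Omega(n)}$, a sufficiently weak predictor can only change the base. For a problem of complexity $2^{o(n)}$ this argument imposes no limit, since the predictor supplies more bits than the algorithm has to guess. The difficulty is that these bits are spread over all variables, while the algorithm needs the exact values on a few separators. We use the optimality of the predicted solution to move the information to where it is needed.

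\paragraph{Setting.}
Let $V=[n]$ with $n\ge2$, and identify subsets of $V$ with vectors in $\{0,1\}^V$. A \emph{local objective} is a function
\[
f(x)=\sum_{a} f_a(x|_{S_a}),
\]
where the \emph{scopes} $S_a\subseteq V$ are distinct and each $f_a$ is a table with entries in $\mathbb{Q}\cup\{+\infty\}$. Infinite entries express hard constraints. The \emph{interaction graph} $G$ of $f$ joins two variables when they share a scope. We write $|f|\ge n$ for the bit length of the input.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\ULO\\[2pt]
\emph{Input:} A local objective $f$ whose minimum is finite and attained at a single point $x^*$.\\
\emph{Task:} Find $x^*$.}}
\end{center}

\begin{example}
Weighted \textsc{Vertex Cover} has a term $w_vx_v$ for each vertex $v$, and a term for each edge $uv$ that is $+\infty$ if $x_u=x_v=0$ and zero otherwise. Its interaction graph is the input graph. Weighted \textsc{Independent Set}, $d$-\textsc{Hitting Set}, \textsc{Min-Ones} $d$-\textsc{SAT}, and Ising models with arbitrary couplings and fields are also local objectives.
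\end{example}

A \emph{prediction of accuracy $\frac12+\eps$} is a random vector $z\in\{0,1\}^V$ with mutually independent coordinates such that $\Pr[z_v=x^*_v]\ge\frac12+\eps$ for all $v$. These probabilities may differ and are unknown. The algorithm receives $f$, $\eps$ and one sample of $z$. This is the mutually independent version of the model of \citet{BDS}.

We assume no gap between the best and the second-best value of $f$. In particular, a feasible objective with integer costs can be given a unique minimiser by the perturbation
\begin{equation}\label{eq:perturb}
f(x)\ \longmapsto\ f(x)+\sum_{v=1}^n2^{-v}x_v,
\end{equation}
which selects its lexicographically first minimiser. So the problems above stay $\NP$-hard under the promise. The real content of the assumption is that the predictor follows an optimum singled out by the costs that the algorithm sees.

\paragraph{Baker's technique.}
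Deleting every $k$th breadth-first layer of a planar graph leaves a graph of treewidth $\Oh(k)$~\citep{Baker}. If we knew $x^*$ on the deleted layers, dynamic programming would recover the rest.

Suppose that we hold a guess with $s$ errors. For a typical shift, only $\Oh(s/k)$ of them lie on the deleted layers. Hence $x^*$ is one of the $n^{\Oh(s/k)}$ candidates obtained by changing a few values on these layers and re-optimising between them. For a suitable $k=\Theta(\eps^{-2}\log n)$, there are so few candidates that $z$ prefers $x^*$ to all those with more than $s/8$ errors. The candidate closest to $z$ is then a much better guess, and we can repeat.

Two obstacles remain. There are still exponentially many candidates, and we search them with a second dynamic program. Also, every guess depends on $z$, which we keep reusing. This is harmless because re-optimisation forgets the guess everywhere except on the deleted layers.

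\paragraph{Our results and contributions.}
Our main result answers the opening question on every class that excludes a minor, provided that the optimum is unique.

\begin{theorem}\label{thm:minor}
Fix a graph $H$. Given a prediction of accuracy $\frac12+\eps$, \ULO{} on $H$-minor-free interaction graphs can be solved by a deterministic algorithm in time $n^{\Oh_H(1/\eps^2)}|f|^{\Oh(1)}$, with probability at least $1-1/n$ over the prediction.
\end{theorem}

A graph has \emph{growth exponent $d$} if, for every $r\ge1$, each ball of radius $r$ has at most $(r+1)^d$ vertices. Grids of fixed dimension have a bounded growth exponent. On such graphs the running time is almost linear.

\begin{theorem}\label{thm:growth}
Fix $d$ and $\eps>0$. Given a prediction of accuracy $\frac12+\eps$, \ULO{} on interaction graphs of growth exponent $d$ can be solved by a randomised algorithm with $n^{1+o(1)}$ arithmetic operations, with probability at least $1-1/n$.
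\end{theorem}

Next we ask which graph classes allow such a speedup. A subgraph-closed class has \emph{strongly sublinear separators} if, for some $\beta>0$, its $n$-vertex members have balanced separators of size $\Oh(n^{1-\beta})$. The Satisfiability Hypothesis (SH) of \citet{SH} is not contradicted by the new algorithms for \textsc{SAT}~\citep{MIT}. We use the following strengthening of it.

\begin{quote}
\emph{Non-uniform SH.} For every $\delta>0$ and all sufficiently large $m$, no circuit of size $2^{m^{1-\delta}}$ decides the satisfiability of all 3-CNF formulas with at most $m$ clauses.
\end{quote}

All our lower bounds apply to randomised algorithms with success probability $2/3$.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a subgraph-closed class of graphs.
\begin{enumerate}
\item[(a)] If $\mathcal G$ has strongly sublinear separators, then \ULO{} on $\mathcal G$, given $\eps$ and a prediction of accuracy $\frac12+\eps$, can be solved in time $2^{(\eps^{-1}\log n)^{\Oh(1)}}|f|^{\Oh(1)}$ with probability at least $1-1/n$.
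\item[(b)] Otherwise, under non-uniform SH, no algorithm attains this running time for all $\eps$.
\end{enumerate}
\end{theorem}

Finally, we examine the dependence on $\eps$ and the two assumptions of the model.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}
\item[(a)] Under non-uniform SH, there is no $\beta>0$ such that planar \ULO{} with predictions can be solved in time $2^{(1/\eps)^{2-\beta}}|f|^{\Oh(1)}$ for all $\eps$.
\item[(b)] Suppose that $f$ may have several minimisers and the predictor may follow any of them. Unless $\NP=\mathsf{RP}$, no polynomial-time algorithm finds a minimiser at accuracy $0.58$, even on graphs of growth exponent $6$.
\item[(c)] Suppose that the errors are only pairwise independent. Unless $\NP\subseteq\mathsf{P/poly}$, no polynomial-time algorithm solves planar \ULO{} at accuracy $0.99$.
\end{enumerate}
\end{theorem}

Thus pairwise independence, which is enough for the improved bases of \citet{BDS}, is not enough for polynomial time.

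\paragraph{Related work.}
\citet{Bampis} solve several $\NP$-hard permutation problems exactly in polynomial time from noisy predictions of the order of \emph{pairs}. There the predictions alone place every element near its position, by noisy sorting~\citep{BM}. In our model the predictions alone do not determine any variable. \citet{AGR} speed up exponential algorithms for $k$-\textsc{SAT} when a random part of a solution is revealed without noise.

\emph{Stability and denoising.}
\citet{Angelidakis} solve planar \textsc{Independent Set} exactly when the optimum is stable under constant-factor perturbations of the weights. We need predictions but no stability. \citet{Globerson} approximately recover a labelling of a grid from noisy observations of its vertices and edges. The principle that a signal of zero entropy can be filtered from independent noise goes back to \citet{Furstenberg}. In our setting the low entropy comes from optimality.

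\emph{Decompositions.}
Our decompositions are a variant of the thin overlays of \citet{DvorakThin}. Their construction for minor-free graphs follows the approximation schemes of \citet{Grohe}. For general classes we use cheap separators with a few exceptional vertices, as studied by \citet{DvorakWeighted}, and obtain them by the method of \citet{PRS}. The strategy of embedding a hard instance as a minor, used for Theorem~\ref{thm:dichotomy}(b), appears in \citet{CSH}.

\paragraph{Organization.}
Section~\ref{sec:dp} develops the main algorithm. Section~\ref{sec:classes} treats the three kinds of graph classes. Section~\ref{sec:limits} proves the lower bounds.

\section{Prediction-Guided Dynamic Programming}\label{sec:dp}

Throughout this section $f$ has a unique minimiser $x^*$. We write $\dist$ for Hamming distance. A variable $v$ is \emph{wrong} in a vector $y$ if $y_v\ne x^*_v$.

\subsection{Selection with Predictions}

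We begin with the way in which uniqueness is used. Let $I\subseteq V$, and assign values to all neighbours of $I$ outside $I$. The \emph{cost} of an assignment to $I$ is then the sum of the terms whose scopes meet $I$. The \emph{response} on $I$ is the lexicographically first assignment of minimum cost.

\begin{lemma}\label{lem:response}
If the neighbours of $I$ have their values from $x^*$, then $x^*|_I$ is the only assignment to $I$ of minimum cost.
\end{lemma}
\begin{proof}
Substituting another assignment of no greater cost into $x^*$ would give a second minimiser of~$f$.
\end{proof}

Next, the prediction can select an almost correct vector from an exponentially large family, if the family is fixed in advance.

\begin{lemma}[Selection]\label{lem:select}
Let $U\subseteq V$ and $s>0$. Let $\mathcal C\subseteq\{0,1\}^U$ be a family of at most $e^{\eps^2s/8}$ vectors that does not depend on $z$. With probability at least $1-e^{-\eps^2s/8}$, every $u\in\mathcal C$ with $\dist(u,z|_U)\le\dist(x^*|_U,z|_U)$ has at most $s/8$ wrong variables.
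\end{lemma}
\begin{proof}
Suppose that $u$ has $t>s/8$ wrong variables. The inequality holds only if $z$ is correct on at most half of them. By Hoeffding's inequality this has probability at most $e^{-2\eps^2t}\le e^{-\eps^2s/4}$. Take a union bound over $\mathcal C$.
\end{proof}

We will not know which shifts of the layers are typical, so we try all of them and vote.

\begin{lemma}[Voting]\label{lem:vote}
If at least three quarters of $M$ vectors have at most $s/8$ wrong variables each, then their coordinatewise majority has at most $s/2$ wrong variables.
\end{lemma}
\begin{proof}
A variable that is wrong in the majority is wrong in at least $M/2$ vectors, and hence in at least $M/4$ of the accurate ones. The accurate vectors have at most $Ms/8$ wrong entries in total.
\end{proof}

\subsection{Baker's Technique with Predictions}

A \emph{torn decomposition} of $G$ is a rooted tree $T$, with at most two children per node, together with bags $B_t\subseteq V$ such that every clique of $G$ lies in some bag. Its \emph{width} is the largest size of a bag. The nodes whose bags contain a variable $v$ need not form a connected subtree. Let $c_T(v)\ge1$ be the number of components that they form, and call $v$ \emph{torn} if $c_T(v)\ge2$.

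A \emph{system} is a nonempty list of torn decompositions. It is \emph{$\eta$-thin} if, for every $v$, the average of $c_T(v)-1$ over the list is at most $\eta$. It has \emph{width $w$} if all its members have width at most $w$. It has \emph{size $N$} if $n$, the length of the list and the number of nodes of each tree are all at most $N$.

\begin{theorem}\label{thm:decoder}
Let $L=\lceil\ln(N+1)\rceil$ and $\eta=\eps^2/(2000L)$. Given a prediction of accuracy $\frac12+\eps$ and an $\eta$-thin system of width $w$ and size $N$ that does not depend on the prediction, \ULO{} can be solved by a deterministic algorithm in time $2^{\Oh(w)}(N|f|)^{\Oh(1)}$, with probability at least $1-1/n$.
\end{theorem}

The algorithm has to correct many torn variables at once, and cannot enumerate all the ways of doing so. We therefore cut the tree into parts that need at most
\[
q=\lceil w/L\rceil
\]
corrections each. With this choice, guessing the corrections in one part costs about as much as guessing the values in one bag.

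Fix a torn decomposition $T$. A \emph{region} is a connected set $R$ of nodes with at most three tree edges leaving it. Let $V(R)$ be the union of its bags. The \emph{rim} of $R$ is the union of the bags of those nodes of $R$ that are incident with a leaving edge. The \emph{interior} $I(R)$ consists of the variables of $V(R)$ that are neither torn nor in the rim. We use the following immediate property.
\begin{itemize}
\item[$(*)$] If $v\in V(R)$ is not in the rim, then each of its $c_T(v)$ components that meets $R$ is contained in $R$.
\end{itemize}
In particular, every bag containing an interior variable belongs to $R$. So all neighbours of $I(R)$ lie in $V(R)$.

Let $y\in\{0,1\}^V$ be a guess. A \emph{$y$-patch} of $R$ is an assignment to $V(R)$ obtained in three steps:
\begin{enumerate}
\item give arbitrary values to the rim;
\item give the remaining torn variables their values from $y$, changing at most $q$ of them;
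\item assign the response to $I(R)$.
\end{enumerate}
Since $w\le qL$, the number of $y$-patches of a region is at most
\begin{equation}\label{eq:patches}
2^{3w}(n+1)^q\le e^{4qL}.
\end{equation}

For each variable fix a \emph{home}, which is a node whose bag contains it. Partition $T$ into regions and choose a $y$-patch of each. Give every variable the value that it has in the region containing its home. We call the resulting vector a \emph{$y$-mosaic}. Different patches need not agree, so a mosaic may violate hard constraints. The following lemma shows that $x^*$ is a mosaic with few regions.

\begin{lemma}[Few regions]\label{lem:regions}
Let $e_T(y)$ be the sum of $c_T(v)-1$ over the wrong variables $v$ of $y$. Then $x^*$ is a $y$-mosaic with at most $1+12e_T(y)/q$ regions.
\end{lemma}
\begin{proof}
For every wrong torn variable $v$, put one token on a node of each of its $c_T(v)$ components. As $c_T(v)\le2(c_T(v)-1)$ for torn $v$, there are at most $2e_T(y)$ tokens.

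Process the nodes from the leaves upwards. Mark a node if its subtree holds more than $q$ tokens, not counting those in subtrees of nodes already marked. This marks at most $2e_T(y)/q$ nodes, and every component of unmarked nodes holds at most $q$ tokens. Now also mark the lowest common ancestor of every two marked nodes. This at most doubles the marked set and makes it closed under lowest common ancestors.

Partition $T$ into the single marked nodes and the components of unmarked nodes. There are at most $1+12e_T(y)/q$ parts, since every edge between two parts is incident with a marked node. A marked node has at most three leaving edges. An unmarked component has at most one edge leaving upwards. It also has at most one edge leaving downwards, as otherwise it would contain the lowest common ancestor of two marked nodes. So all parts are regions.

The bag of a marked node lies in the rim of its region. In an unmarked component, by $(*)$, every wrong torn variable outside the rim has a token, so there are at most $q$ such variables. In each region we can therefore make the first two steps agree with $x^*$. By Lemma~\ref{lem:response}, the third step then agrees with $x^*$ as well.
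\end{proof}

\begin{algorithm}[ht]
$y\gets(0,\dots,0)$ and $s\gets n$\;
\While{$s>q/\eta$}{
  $r\gets\lfloor49\eta s/q\rfloor$\;
  \ForEach{decomposition $T$ of the system}{
    $y_T\gets$ a $y$-mosaic of $T$ with at most $r$ regions that is closest to $z$\;
  }
  $y\gets$ the coordinatewise majority of the vectors $y_T$\;
  $s\gets s/2$\;
}
\Return{a vector minimising $f$ among the $y$-patches of the region $R=T$, over all $T$}\;
\caption{Recovering $x^*$ from a prediction $z$ and an $\eta$-thin system.}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:decoder}]
We run Algorithm~\ref{alg:main}.

\medskip\noindent\textbf{Correctness and success probability.}
The values taken by $s$ and $r$ do not depend on $z$. For a decomposition $T$ and a value $s$ for which the loop is entered, let $\mathcal C(T,s)$ be the set of $y$-mosaics with at most $r$ regions, where $y$ ranges over \emph{all} vectors with $e_T(y)\le4\eta s$. This family depends on $x^*$ but not on $z$.

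\begin{claim}
$|\mathcal C(T,s)|\le e^{\eps^2s/8}$.
\end{claim}
\begin{proof}
Patches depend on $y$ only through its torn variables, of which at most $4\eta s$ are wrong. So at most $(n+1)^{4\eta s}$ choices of $y$ need to be distinguished. There are at most $N^r$ partitions of $T$ into at most $r$ regions. By~\eqref{eq:patches},
\[
\ln|\mathcal C(T,s)|\le4\eta sL+5qLr\le249\,\eta sL\le\eps^2s/8.\qedhere
\]
\end{proof}

Inside the loop we have $s>q/\eta\ge2000L/\eps^2$. Hence the conclusion of Lemma~\ref{lem:select} fails for $\mathcal C(T,s)$ with probability at most $e^{-250L}$. There are at most $N^2$ pairs $(T,s)$, so with probability at least $1-1/n$ it holds for all of them. Assume that it does.

We show by induction that $y$ has at most $s$ wrong variables whenever the loop condition is tested. This is true at the start. If it is true before an iteration, then by thinness the average of $e_T(y)$ is at most $\eta s$. So at least three quarters of the decompositions satisfy $e_T(y)\le4\eta s$. For each of these, Lemma~\ref{lem:regions} represents $x^*$ as a $y$-mosaic with at most $1+48\eta s/q\le49\eta s/q$ regions. Hence $\dist(y_T,z)\le\dist(x^*,z)$. Since $y_T\in\mathcal C(T,s)$, it has at most $s/8$ wrong variables. Lemma~\ref{lem:vote} completes the induction.

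When the loop ends, some $T$ satisfies $e_T(y)\le\eta s\le q$. By Lemma~\ref{lem:response}, $x^*$ is a $y$-patch of the whole tree $T$, and so it is returned.

\medskip\noindent\textbf{Running time.}
A region is determined by its top node and its leaving edges, so a tree has at most $N^4$ regions. By~\eqref{eq:patches}, each has at most $e^{4(w+L)}=2^{\Oh(w)}N^{\Oh(1)}$ patches. The bags of $R$, restricted to $I(R)$, form an ordinary tree decomposition of $G[I(R)]$. Standard dynamic programming therefore computes a response in time $2^w(N|f|)^{\Oh(1)}$.

Let the \emph{score} of a region be the smallest number of disagreements between $z$ and one of its patches, counted on the variables whose homes are in the region. To find $y_T$ we need a partition into at most $r$ regions of minimum total score. For each node $t$ and each $j\le r$, we compute the best partition of the subtree of $t$ into at most $j$ regions of $T$. To do so, we try every region with top node $t$, and every division of the remaining budget among the at most three subtrees below that region. This takes $N^{\Oh(1)}$ steps. Finally, the loop has at most $\log_2n$ iterations.
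\end{proof}

\section{Graph Classes with Small Separators}\label{sec:classes}

\subsection{Excluded Minors}

For polynomial time, the width of an $\eta$-thin system has to be linear in $1/\eta$. We obtain this from the following result of \citet[Theorem~4.2 and Lemmas~4.4 and~5.1 of the arXiv version]{Grohe}. The \emph{torso} of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each adjacent bag made into a clique.

\begin{quote}
For every $H$ there are a constant $a$ and a minor-closed class $\mathcal L$ with two properties. In a graph of $\mathcal L$, any $j$ consecutive breadth-first layers induce a subgraph of treewidth at most $aj$. Every $H$-minor-free graph has a tree decomposition, computable in polynomial time, in which adjacent bags share at most $a$ vertices and every torso belongs to $\mathcal L$ after the deletion of at most $a$ vertices.
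\end{quote}

The vertices to delete can be found by enumeration, because minor-closed classes are recognisable in polynomial time~\citep{RS}.

\begin{lemma}\label{lem:minor}
For $1/n\le\eta\le1$, an $H$-minor-free graph has an $\eta$-thin system of width $\Oh_H(1/\eta)$ and size $n^{\Oh_H(1)}$. It can be computed in time $2^{\Oh_H(1/\eta)}n^{\Oh_H(1)}$.
\end{lemma}
\begin{proof}
Root Grohe's decomposition. In each torso $F$, let $A_F$ consist of the deleted vertices and the vertices shared with the parent bag. Then $|A_F|\le2a$ and $F-A_F\in\mathcal L$. Compute breadth-first layers in each component of $F-A_F$.

Let $k=\lceil1/\eta\rceil$. We build one torn decomposition for each $i\in\{0,\dots,k-1\}$. A \emph{slab} consists of the layers $i+jk,\dots,i+(j+1)k$ of one component, for an integer $j$. Each slab has treewidth $\Oh(k)$, and a tree decomposition of width $\Oh(k)$ can be found within the stated time~\citep{RS}. Join the decompositions of the nonempty slabs of $F$ into one tree arbitrarily, and add $A_F$ to every bag. If there are no such slabs, use the single bag $A_F$. A clique of $F-A_F$ meets at most two consecutive layers, so every clique of $F$ lies in a bag.

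The vertices that $F$ shares with a child torso form a clique of $F$. Attach the tree of the child to a bag containing this clique. Finally, root the tree and replace every node with more than two children by a path of copies. Every clique of $G$ lies in a torso, so we obtain a torn decomposition $T_i$.

Consider a variable $v$, and let $F$ be the highest torso containing it. Every lower torso containing $v$ has $v$ in all its bags, and its tree is attached to a bag containing $v$. So lower torsos create no new components. Hence $c_{T_i}(v)\le2$, with equality only if $v$ lies in two slabs of $F$. This happens for at most one value of $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Take $N=n^{\Oh_H(1)}$ from Lemma~\ref{lem:minor}, which does not depend on $\eta$. Theorem~\ref{thm:decoder} then asks for $1/\eta=\Oh_H(\eps^{-2}\log n)$. If $\eta\ge1/n$, use the system from the lemma. Otherwise use the single bag $V$, of width $n<1/\eta$. In both cases $2^{\Oh(w)}=n^{\Oh_H(1/\eps^2)}$.
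\end{proof}

\subsection{Polynomial Growth}

The factor $\log n$ in $1/\eta$ pays for naming the position of a wrong variable. In three dimensions this is too expensive, because cutting the grid into cubes of side $1/\eta$ gives width about $1/\eta^2$. We avoid the cost by recovering each variable from a ball of polylogarithmic size. There a position can be named with $\Oh(\log\log n)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
We may assume that $n$ is large in terms of $d$ and $\eps$. Write $B(v,r)$ for the ball of radius $r$ around $v$, and put
\[
\ell=\ln\ln n,\quad\eta=\ell^{-2},\quad\rho=\lceil\ell^3\rceil,\quad D=\lceil\ln^2n\rceil,\quad m=(2D+1)^d,\quad\sigma=32\eps^{-2}\ln n.
\]

\noindent\textbf{Random clusters.}
We use the random partition of \citet{CKR}. Choose a uniformly random order of $V$ and a uniformly random $r\in\{1,\dots,\rho\}$. Assign each vertex to the first vertex within distance $r$ of it. The resulting clusters have at most $(\rho+1)^d$ vertices, and two vertices of one cluster are at distance at most $2\rho$. A vertex is a \emph{border} vertex if it has a neighbour in another cluster.

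For an edge $e$, list the vertices by distance from $e$. If $e$ is cut, then the first vertex of the random order within distance $r$ of $e$ is at distance exactly $r$. The $j$th vertex of the list plays this role with probability at most $1/(j\rho)$. Only $j\le2(\rho+1)^d$ is possible, so $e$ is cut with probability $\Oh(\rho^{-1}\log\rho)$. Degrees are bounded, so each vertex is a border vertex with probability at most $\eta/2$.

Sample $D$ independent partitions. By the Chernoff bound, with probability $1-o(1/n)$ each vertex is a border vertex in at most $\eta D$ of them. Fix such partitions. We now describe how to compute $x^*_v$ for one variable $v$.

\medskip\noindent\textbf{Reducing the error.}
Let $U_i=B(v,2D-2\rho i)$ and $s_i=m/2^i$. We maintain a guess $y$ on $U_i$ with at most $s_i$ wrong variables, starting from an arbitrary guess on $U_0$. We stop when $s_i\le\sigma$. This takes $\Oh(\ell)$ rounds, so always $U_i\supseteq B(v,D)$.

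In round $i$ we do the following for each partition. The clusters meeting $U_{i+1}$ lie inside $U_i$. A \emph{candidate} is obtained by changing $y$ on at most $4\eta s_i$ border vertices of these clusters, assigning the response to the non-border vertices of each cluster, and restricting to $U_{i+1}$. We find a candidate closest to $z$. For this we use exhaustive search within each cluster, and dynamic programming over the clusters to distribute the changes. The new guess is the majority of the selected candidates.

For at least three quarters of the partitions, $y$ has at most $4\eta s_i$ wrong border vertices. For these, $x^*|_{U_{i+1}}$ is a candidate by Lemma~\ref{lem:response}. Moreover, every candidate arises from a border assignment with at most $8\eta s_i$ wrong values. The vectors arising in this way form a family that does not depend on $z$, of size at most
\[
(m+1)^{8\eta s_i}=e^{\Oh(s_i/\ell)}\le e^{\eps^2s_i/8}.
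\]
Lemmas~\ref{lem:select} and~\ref{lem:vote} show that the new guess has at most $s_{i+1}$ wrong variables. Each use of Lemma~\ref{lem:select} fails with probability at most $e^{-\eps^2\sigma/8}=n^{-4}$. The total over all variables, partitions and rounds is $o(1/n)$.

\medskip\noindent\textbf{Removing the last errors.}
Now $y$ has at most $\sigma$ wrong variables in $B(v,D)$. For each $r\in\{1,\dots,D\}$, keep the values of $y$ at distance exactly $r$ from $v$. Try every partition and every way of changing $y$ on at most $\eta\sigma$ border vertices of $B(v,r-1)$. Complete each trial, cluster by cluster, with the response on the non-border vertices of $B(v,r-1)$. Keep the assignment to $B(v,r-1)$ of least cost.

Some partition has at most $\eta\sigma$ wrong border vertices in $B(v,D)$. So if no variable at distance exactly $r$ is wrong, Lemma~\ref{lem:response} shows that the restriction of $x^*$ is among the trials and is the one kept. This holds for all but at most $\sigma<D/2$ radii. The majority of the $D$ values obtained for $v$ is therefore $x^*_v$.

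\medskip\noindent\textbf{Running time.}
Each variable lies in a bounded number of scopes. Exhaustive search in a cluster takes $2^{\Oh(\rho^d)}=n^{o(1)}$ operations. The last stage has at most $D^2(m+1)^{\eta\sigma}=n^{o(1)}$ trials. Each variable thus costs $n^{o(1)}$ operations, and sampling the partitions costs $n^{1+o(1)}$.
\end{proof}

\subsection{Strongly Sublinear Separators}

Fix a subgraph-closed class $\mathcal G$ with strongly sublinear separators. \citet{DN} proved that such a class has polynomial expansion. In particular, there is a polynomial $h$ such that no graph of $\mathcal G$ contains more than $h(\rho)$ disjoint, pairwise adjacent vertex sets that each induce a subgraph of radius at most $\rho$.

We first find separators that have small weight apart from a few vertices. Only the light part will be torn.

\begin{lemma}\label{lem:separator}
Let a graph of $\mathcal G$ have vertex set $U\neq\emptyset$ and positive integer weights $\mu$ with $\mu(U)\le2n$. For $0<\theta\le\frac18$, one can find in polynomial time a partition $U=A\cup X\cup Z\cup B$ with no edges between $A$ and $B$ such that
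\[
\mu(A),\mu(B)\le\tfrac34\mu(U),\qquad\mu(X)\le\theta\mu(U),\qquad|Z|\le(\theta^{-1}\log n)^{\Oh(1)}.
\]
\end{lemma}
\begin{proof}
Let $\rho=2\lceil\log_{1+\theta}(2n)\rceil$ and start with $B=U$. We maintain that there are no edges between $A$ and $B$, and that $\mu(X)\le\theta\mu(A)$. We also maintain that $Z$ is a disjoint union of pairwise adjacent sets $Q_1,\dots,Q_j$, each of radius at most $\rho$ and size at most $1+\rho h(\rho)$. Thus $j\le h(\rho)$.

While $\mu(A\cup Z)<\mu(U)/4$, the set $B$ is nonempty, and we apply the first possible rule.
\begin{enumerate}
\item If some $Q_i$ has no neighbour in $B$, move it to $A$.
\item If the graph induced by $B$ has a ball $S$ with $\mu(S)\le\mu(B)/2$ whose neighbours in $B\setminus S$ weigh at most $\theta\mu(S)$, move $S$ to $A$ and these neighbours to $X$.
\item Otherwise the weight of a ball grows by a factor $1+\theta$ with each layer, until it exceeds $\mu(B)/2$. So any two balls of radius $\rho/2$ intersect, and $B$ induces a graph of diameter at most $\rho$. Take a vertex of $B$ together with shortest paths in $B$ from it to a neighbour of each $Q_i$. Move this set to $Z$ as $Q_{j+1}$.
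\end{enumerate}
The rules preserve the invariants, and each vertex moves at most twice. At the end $\mu(B)\le\frac34\mu(U)$ by the stopping condition. Also $\mu(A)\le(\frac14+\frac12)\mu(U)$, because the loop condition held before the last step.
\end{proof}

\begin{lemma}\label{lem:general}
For $1/n\le\eta\le1$, an $n$-vertex graph of $\mathcal G$ has an $\eta$-thin system of width $(\eta^{-1}\log(2n))^{\Oh(1)}$ and size $n^{\Oh(1)}$, computable in polynomial time.
\end{lemma}
\begin{proof}
First let $p$ be a probability vector on $V$ with positive entries. We construct one torn decomposition $T$ with
\begin{equation}\label{eq:weighted}
\sum_vp_v\,(c_T(v)-1)\le\eta/4.
\end{equation}
Put $\mu(v)=\lceil np_v\rceil$, so that $\mu(V)\le2n$. Let $b=\lceil\log_{8/7}(2n)\rceil$ and $\theta=\eta/(16b)$. Give the root the set $V$. At a node with set $U$, apply Lemma~\ref{lem:separator} to $G[U]$ and create children with sets $A\cup X$ and $B\cup X$, omitting empty ones. Each child has weight at most $\frac78\mu(U)$. So the depth is at most $b$, and there are at most $N_0=2^{b+1}=n^{\Oh(1)}$ nodes.

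The bag of a node is the union of the sets $Z$ of that node and its ancestors. The part of a clique that lies in $U\setminus Z$ is either empty or contained in the set of a child. Following it downwards shows that every clique lies in a bag. Moreover, $c_T(v)$ is at most the number of nodes whose set $Z$ contains $v$. At each node, $Z$ and the sets of the children together weigh at most $(1+\theta)\mu(U)$. Induction on the height gives $\sum_v\mu(v)c_T(v)\le(1+\theta)^b\mu(V)$. Since $(1+\theta)^b\le1+\eta/8$, we obtain~\eqref{eq:weighted}.

We now apply multiplicative weights. Start with $a_v=1$ for all $v$. In each of $M=\lceil2\eta^{-1}N_0\log_2n\rceil$ rounds, construct $T$ for $p$ proportional to $a$, and multiply each $a_v$ by $1+(c_T(v)-1)/N_0$. By~\eqref{eq:weighted}, the sum of the $a_v$ grows by a factor of at most $1+\eta/(4N_0)$ per round. As $1+t\ge2^t$ on $[0,1]$, at the end every $v$ satisfies
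\[
2^{\sum_T(c_T(v)-1)/N_0}\le a_v\le n\,e^{M\eta/(4N_0)}.
\]
Hence the average of $c_T(v)-1$ is at most $N_0\log_2n/M+\eta/(4\ln2)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
Argue as for Theorem~\ref{thm:minor}, with Lemma~\ref{lem:general} in place of Lemma~\ref{lem:minor}. The width is now $(\eps^{-1}\log n)^{\Oh(1)}$.
\end{proof}

\section{Limits of Predictions}\label{sec:limits}

\subsection{The Graph Class and the Accuracy}

Our first two lower bounds run the algorithm on a random string in place of a prediction.

\begin{lemma}\label{lem:remove}
Suppose that an algorithm finds $x^*$ with probability at least $2/3$ from every prediction of accuracy $\frac12+\eps$. Then it finds $x^*$ with probability at least $\frac49e^{-4\eps^2n}$ from a uniformly random $z$.
\end{lemma}
\begin{proof}
Let $g(z)\in[0,1]$ be the success probability on $z$. Let $\pi$ be the density, relative to the uniform distribution, of the prediction in which every bit is correct with probability exactly $\frac12+\eps$. For uniform $z$, the Cauchy--Schwarz inequality gives
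\[
\tfrac49\le\mathbb E[g\pi]^2\le\mathbb E[g]\,\mathbb E[\pi^2]=\mathbb E[g]\,(1+4\eps^2)^n.\qedhere
\]
\end{proof}

The standard reduction turns a 3-CNF formula with at most $m$ clauses into a \textsc{Vertex Cover} instance with $\Oh(m)$ vertices and edges. Crossover gadgets turn this into a planar instance with $\Oh(m^2)$ vertices~\citep{GJS}. In both cases we apply~\eqref{eq:perturb}, so that the minimiser is unique and decides the formula. We also use that a bounded-error randomised algorithm yields circuits with polynomial overhead.

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
We may assume $\beta<2$. Take the planar instance, with $n=\Oh(m^2)$, and put $\eps=n^{-1/(4-\beta)}$. Both $(1/\eps)^{2-\beta}$ and $\eps^2n$ equal $n^{(2-\beta)/(4-\beta)}$. Run the algorithm on $\Oh(e^{4\eps^2n})$ random strings and keep the best output. By Lemma~\ref{lem:remove}, this decides the formula in time $2^{\Oh(m^{\gamma})}$, where $\gamma=(4-2\beta)/(4-\beta)<1$.
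\end{proof}

For the dichotomy we need two known results. A graph is an \emph{$\alpha$-expander} if every vertex set $S$ containing at most half of the vertices has at least $\alpha|S|$ edges leaving it.
\begin{itemize}
\item A graph of treewidth $k$ has a subgraph of maximum degree at most $3$ and treewidth $\Omega(k/\log^{\Oh(1)}k)$~\citep{CC}.
\item There is a constant $c_0>0$ with the following property. For $0<\alpha<1$, an $\alpha$-expander with $p$ vertices and maximum degree at most $3$ contains, as a minor, every graph with at most $c_0\alpha^3p/\log^2p$ vertices and edges in total. The minor can be found in randomised time polynomial in $p/\alpha$~\citep[Theorem~1.2]{CN}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Suppose that an algorithm for $\mathcal G$ runs in time $2^{(\eps^{-1}\log n)^c}|f|^{\Oh(1)}$. Choose $\beta>0$ with $1-9\beta>c/(c+2)$. A graph of treewidth $k$ has a balanced separator of size at most $k+1$. So, for infinitely many $n$, the class $\mathcal G$ contains an $n$-vertex graph of treewidth at least $n^{1-\beta}$. For large $n$, this graph has a subgraph of maximum degree at most $3$ and treewidth $t\ge n^{1-2\beta}$.

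Let $\alpha=t/(4n\log_2n)$. Starting from this subgraph, repeatedly split any piece that is not an $\alpha$-expander along a cut that witnesses this. A vertex is on the smaller side at most $\log_2n$ times, so at most $t/4$ edges are removed. If all final pieces had fewer than $t/2$ vertices, the treewidth would be at most $t/2+t/4<t$. So some piece $F$ is an $\alpha$-expander with at least $t/2$ vertices. We hardwire $F$ into the circuit.

Let $m=\lfloor n^{1-9\beta}\rfloor$. Since $\alpha^3t\ge n^{1-8\beta-o(1)}$, we can find the \textsc{Vertex Cover} instance of any formula with at most $m$ clauses as a minor of $F$. Make each vertex of each branch set a variable, and impose equality along a spanning tree of each branch set. Put each vertex cost on one variable of its branch set, and each covering constraint on one edge between the two branch sets. This objective has at most $n$ variables and a unique minimiser, and its interaction graph belongs to $\mathcal G$.

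Take $\eps=n^{-1/(c+2)}$. By Lemma~\ref{lem:remove}, we can find the minimiser without a prediction in time $2^{n^{c/(c+2)+o(1)}}$. This gives circuits of size $2^{m^{1-\delta}}$ for a fixed $\delta>0$ and infinitely many $m$, contrary to non-uniform SH.
\end{proof}

\subsection{Ties and Pairwise Independence}

With ties, a predictor can be accurate about one optimum while its output reveals nothing. The construction uses the fact that the accuracies of different bits may differ.

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Minimising a local objective $f$ on a subgraph of the three-dimensional grid is $\NP$-hard~\citep{Barahona}. Replace each variable $x_v$ by the conjunction $a_v\wedge b_v$ of two new variables. In the new interaction graph, a ball of radius $r\ge1$ has at most $2(2r+1)^3\le(r+1)^6$ vertices.

Fix a minimiser $x$ of $f$, and let $\delta=3-2\sqrt2$, so that $(1-\delta)^2=4\delta$. Write predicted bits as signs, with $+1$ standing for $1$. Independently for each $v$, choose the values $(a_v,b_v)$ and the means of their two predictions as follows.
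\[
\begin{array}{c|c|c|c}
x_v&\text{probability}&(a_v,b_v)&\text{means}\\\hline
1&1&(1,1)&(\delta,\delta)\\
0&(1-\delta)/2&(1,0)&(1,-\delta)\\
0&(1-\delta)/2&(0,1)&(-\delta,1)\\
0&\delta&(0,0)&(-1,-1)
\end{array}
\]
Then sample all predictions independently with these means. Every outcome of the first step is a minimiser of the new objective, together with a valid predictor for it of accuracy $(1+\delta)/2>0.58$. So the supposed algorithm succeeds with probability at least $2/3$ on the mixture.

If $x_v=0$, each sign of the pair has mean $(1-\delta)^2/2-\delta=\delta$ in the mixture, and their product has mean $-\delta(1-\delta)+\delta=\delta^2$. The same values arise if $x_v=1$. These moments determine the law of the pair. Hence the mixture consists of independent signs of mean $\delta$, whatever $x$ is. We can sample it to negligible error without knowing $x$, and so minimise $f$ in randomised polynomial time.
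\end{proof}

With pairwise independence, a predictor can be almost perfect and still say nothing about a part of the instance of polynomial size.

\begin{proof}[Proof of Theorem~\ref{thm:limits}(c)]
Let $m\ge102$ and $\tau=4/(m-2)^2$. Predict a block of $m$ variables as follows. With probability $\tau$ the block is \emph{blank} and receives uniformly random bits. Otherwise exactly one uniformly chosen bit is wrong. A given bit is wrong with probability $\tau/2+(1-\tau)/m=1/(m-2)$, and two given bits are both wrong with probability $\tau/4=1/(m-2)^2$. Treating different blocks independently gives pairwise independent errors and accuracy at least $0.99$.

Let $\mathcal J$ be any nonempty set of planar graphs on the vertex set $[m]$. Draw $m^2$ independent uniform members of $\mathcal J$, and give each its \textsc{Vertex Cover} objective perturbed by~\eqref{eq:perturb}. The sum of these objectives, on disjoint blocks of variables, is planar and has a unique minimiser. Predict it as above. With probability at least $2/3-e^{-4}>1/2$, the supposed algorithm succeeds and some block is blank.

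Given the set of blank blocks, the graph in the first blank block is uniform in $\mathcal J$. It is independent of the other graphs, the whole prediction and the coins of the algorithm. By averaging, we can fix all of these and obtain a circuit of size $m^{\Oh(1)}$ that finds a minimum vertex cover for at least half of $\mathcal J$.

Start with all planar graphs on $[m]$, and repeatedly remove those solved by such a circuit. After at most $m^2+1$ steps none remain. Running all the circuits and keeping the smallest valid cover solves planar \textsc{Vertex Cover} with circuits of polynomial size.
\end{proof}

\section{Conclusion}

For local objectives with a unique optimum, one independent prediction per variable, with any fixed advantage over guessing, gives exact polynomial-time algorithms on minor-free graphs and almost linear-time algorithms on graphs of polynomial growth. Optimality makes the solution a function of its values on small separators, and this redundancy lets us correct the predictions.

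Several questions remain. Theorem~\ref{thm:dichotomy}(a) gives only quasi-polynomial time for fixed $\eps$, and we do not know whether polynomial time is possible on all these classes. The lower bound in Theorem~\ref{thm:dichotomy}(b) uses polynomially small $\eps$, so it leaves open the case of fixed $\eps$ on general graphs. Finally, our polynomial-time algorithms do not handle global constraints, such as the acyclicity required by \textsc{Feedback Vertex Set}.

\end{document}
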